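# Convergence of the Iterates of the Nonmonotone Minimum-Norm Gauss-Newton Method at Rank-Deficient Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns the nonmonotone Gauss-Newton method of Lampariello and Sciandrone, which takes exact minimum-norm steps and only occasionally a damped one. The damping is assumed to be of the order of the gradient norm. If the residual is real analytic and vanishes at a limit point, the whole sequence is proved to converge, with finite length and at a polynomial rate. No rank condition or error bound is required. If, in place of analyticity, the Jacobian is Lipschitz continuous and a local error bound holds near that point, the convergence is R-superlinear. Examples show that the polynomial rate is sharp and that, for the switching rule and parameters implemented by those authors, so is the superlinear order. With a nonzero residual, the iterates can fail to converge even on a coercive polynomial problem. After two small changes to the method, they converge on every analytic problem, unless their norms tend to infinity.

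**Key Words.** Gauss-Newton method, minimum-norm solution, nonmonotone line search, Łojasiewicz inequality, local error bound.

## 1. Introduction

The problem under study is

$$\min_{x\in R^n} f(x)=(1/2)\|r(x)\|^2,$$

where $r:R^n\to R^m$ is continuously differentiable, with Jacobian $J(x)$, and $m,n$ are arbitrary. We write $\rho(x)=\|r(x)\|$ and $Z=\{x:r(x)=0\}$.

When $J(x)$ may be rank deficient, the natural Gauss-Newton direction is the minimum-norm direction $-J(x)^\dagger r(x)$. Its classical analysis requires a Lipschitz continuous pseudoinverse or a Jacobian of constant rank (Refs. 1–2). Lampariello and Sciandrone (Ref. 3; see Ref. 4 for a truncated version) combined this direction with occasional damped steps and with a nonmonotone line search in the style of Ref. 5. They proved that, on a compact level set, all limit points are stationary. They also obtained a superlinear rate, assuming that the sequence converges to a zero at which $J$ has full column rank. These results do not say whether the iterates converge, or how fast, when the rank is deficient.

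More is known for methods that suppress the small singular values of $J$ at every iteration. The Levenberg-Marquardt method converges quadratically near a zero $x^*$ satisfying the local error bound

$$\operatorname{dist}(x,Z)\le C\rho(x),\qquad\text{for all } x \text{ near } x^*; \tag{1}$$

see Refs. 6–7. It also converges locally under the Łojasiewicz gradient inequality, if the damping vanishes slowly enough in relation to the Łojasiewicz exponent (Ref. 8). The iteration of Ref. 9 converges quadratically to semiregular zeros, but it truncates the Jacobian to the rank it has at the solution. None of these results allows exact minimum-norm steps.

The general theory based on the Łojasiewicz inequality (Ref. 10), recently extended to nonmonotone methods (Refs. 11–12), does not apply either. It needs an angle-type condition, or a bound on the gradient in terms of the step, at every iteration. A minimum-norm direction can be arbitrarily long and almost orthogonal to the gradient, even under (1), and the accepted step can then be arbitrarily short. Moreover, the line search of Ref. 3 enforces only a cubic decrease. For such a decrease, the Łojasiewicz analysis of Ref. 12 requires the gradient to be bounded by the square of the step.

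We show that the method of Ref. 3 nevertheless converges at rank-deficient zeros. Suppose that its damping is of the order of the gradient norm, as in the implementation of Ref. 3, and that some limit point $x^*$ is a zero of $r$.

- If $r$ is analytic near $x^*$, the sequence has finite length and converges to $x^*$ at a polynomial rate.
- If $J$ is Lipschitz continuous near $x^*$ and (1) holds, the sequence converges to $x^*$ R-superlinearly.

In neither case need $x^*$ be isolated or the rank of $J$ be constant. To our knowledge, these are the first results of this generality for a line search method taking exact minimum-norm steps. The cubic term of the line search, introduced in Ref. 3 so that unit stepsizes are accepted, turns out to be what controls those steps.

Section 2 describes the method, a variant of it, and the condition on the residual used in the analysis. Section 3 contains the convergence results. It also shows that, for the variant and analytic $r$, the residual need not vanish at the limit point. Section 4 gives three examples, which show that the rates are sharp and that the zero-residual assumption cannot be dropped for the original method.

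## 2. Gauss-Newton Scheme and Residual Condition

Throughout, $c$ and $C$ denote positive constants, independent of the iteration index, whose values may change from line to line. We write $f_k,r_k,\rho_k,J_k$ for values at $x_k$, and we set

$$g_k=J_k^Tr_k,\qquad s_k=x_{k+1}-x_k,\qquad F_k=\max_{0\le j\le\min(k,M)}f_{k-j}.$$

Every search direction satisfies

$$(J_k^TJ_k+D_k)d_k=-g_k. \tag{2}$$

At a *minimum-norm iteration*, $D_k=0$ and $d_k=-J_k^\dagger r_k$. At a *damped iteration*, $D_k$ is symmetric and, for fixed $c_1,c_2>0$,

$$c_1\min\{1,\mu_k\}\le\lambda_{\min}(D_k)\le\lambda_{\max}(D_k)\le c_2\mu_k. \tag{3}$$

A stepsize $\alpha$ is accepted if

$$f(x_k+\alpha d_k)\le F_k-\alpha^2\|d_k\|^2\,(\gamma\|d_k\|+\omega\rho_k). \tag{4}$$

We treat two choices of $\mu_k$ and $\omega$:

- **Version A:** $\mu_k=\|g_k\|$ and $\omega=0$.
- **Version B:** $\mu_k=\rho_k$ and $\omega>0$.

Version A is the method of Ref. 3. Condition (3) is more restrictive than conditions (a)–(b) of that paper. It covers the simpler sufficient condition stated there, as well as the implemented choice

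$$D_k=\min\{\beta,\|g_k\|\}I,\qquad\beta>0. \tag{5}$$

Version B uses the damping of Ref. 7 and adds a parabolic term of the kind proposed in Ref. 13, weighted by the residual.

**Nonmonotone Gauss-Newton Algorithm (Algorithm NMGN)**

*Data.* $x_0\in R^n$, $\gamma\in(0,1)$, $0<\sigma_1<\sigma_2<1$, an integer $M>1$, $p\in\{2,3,\dots\}\cup\{\infty\}$, and a switching criterion CR.

*Step 0.* Set $k=0$, $i=1$.

*Step 1.* If $g_k=0$, stop.

*Step 2.* If $i=1$, or if $i<p$ and CR holds, take the minimum-norm direction and increase $i$ by one. Otherwise, take a damped direction and set $i=1$.

*Step 3.* Starting from $\alpha=1$, multiply $\alpha$ by factors in $[\sigma_1,\sigma_2]$ until (4) holds, and call the result $\alpha_k$.

*Step 4.* Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

The criterion implemented in Ref. 3 holds exactly when $\alpha_{k-1}=1$. We call it the *unit-step criterion*. It is required when $p=\infty$; for finite $p$, CR is arbitrary.

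An iteration is called *regular* if it is damped or if $\alpha_k=1$. Let $\ell=2$ if the unit-step criterion is used, and $\ell=p$ otherwise. By Step 2, any $\ell$ consecutive iterations contain a regular one. We set

$$N=M+\ell.$$

We assume that the algorithm does not stop. Then (2) gives

$$P_k:=-g_k^Td_k=\|J_kd_k\|^2+d_k^TD_kd_k>0,$$

so Step 3 terminates. By (4),

$$0<\gamma\|s_k\|^3\le\gamma\alpha_k^2\|d_k\|^3\le F_k-f_{k+1}. \tag{6}$$

In particular, $\{F_k\}$ is nonincreasing and $F_{k+M+1}<F_k$.

The rank assumption will be replaced by the following condition at a zero $x^*$, where $\nu\in(0,1]$.

**Condition $(L_\nu)$.** There is $\kappa>0$ such that, for every $x$ near $x^*$, some $v\in R^n$ satisfies

$$\|v\|\le\kappa\rho(x)^\nu,\qquad\|r(x)+J(x)v\|\le\kappa\rho(x)^{1+\nu}.$$

Where $\kappa\rho^\nu\le1/4$, we have $-\nabla f^Tv=\rho^2-r^T(r+Jv)\ge3\rho^2/4$. Hence $(L_\nu)$ implies

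$$\|\nabla f(x)\|\ge c\rho(x)^{2-\nu},\qquad\text{for } x \text{ near } x^*. \tag{7}$$

For $m=1$, the condition is equivalent to the gradient inequality $\|\nabla r\|\ge c|r|^{1-\nu}$ off $Z$. The next two propositions describe its scope for general $m$.

**Proposition 2.1.** If $r$ is real analytic near a zero $x^*$, then $(L_\nu)$ holds for some $\nu\in(0,1]$.

**Proof.** We use two classical facts (Refs. 14–15).

- *Curve selection.* If $z$ lies in the closure of a semianalytic set, there is an analytic arc $x(t)$ with $x(0)=z$ that lies in the set for small $t>0$.
- *Łojasiewicz inequality.* Let $f,\varphi\ge0$ be continuous on a compact set and have semianalytic graphs. If $\varphi$ vanishes wherever $f$ does, then $\varphi\le Cf^\nu$ for some $\nu\in(0,1]$.

The differentiation along an arc below follows the usual proof of the Bochnak-Łojasiewicz inequality (Ref. 16).

On a small closed ball around $x^*$, define $\varphi=0$ on $Z$ and, off $Z$,

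$$\varphi(x)=\min_v\left\{\|r+Jv\|^2/\rho^2+\|v\|^2\right\}=r^T(JJ^T+\rho^2I)^{-1}r.$$

Off $Z$, this is a quotient of analytic functions with positive denominator. Thus the graph of $\varphi$ and the sets $\{\varphi\ge\epsilon\}$ are semianalytic.

Suppose that $\varphi$ is discontinuous at some $z\in Z$. Curve selection then gives $\epsilon>0$ and an analytic arc from $z$ on which $\varphi(x(t))\ge\epsilon$ for small $t>0$. Write

$$r(x(t))=t^qu+O(t^{q+1}),\qquad u\ne0,\quad q\ge1.$$

Differentiating this power series shows that $v=-tx'(t)/q$ satisfies $r+Jv=O(t^{q+1})$. Since $v=O(t)$, we get $\varphi(x(t))=O(t^2)$, a contradiction.

So $\varphi$ is continuous, and therefore $\varphi\le C\rho^{2\nu}$. The minimizing $v$ satisfies $(L_\nu)$; on $Z$, take $v=0$. □

**Proposition 2.2.** Let $J$ be Lipschitz continuous near a zero $x^*$. Then the following are equivalent: the error bound (1); condition $(L_1)$; condition $(L_\nu)$ for some $\nu>1/2$.

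**Proof.** Let $L>0$ be a Lipschitz constant of $J$. If (1) holds, take $v=z-x$, where $z$ is a zero nearest to $x$. Then $\|r+Jv\|\le L\|v\|^2/2$, and $(L_1)$ follows. It remains to derive (1) from $(L_\nu)$ with $\nu>1/2$.

By (7), $\|\nabla(\rho^\nu)\|\ge c_0>0$ near $x^*$, off $Z$. For $x$ close to $x^*$, let $y$ minimize $\rho(y)^\nu+(c_0/2)\|y-x\|$ over $R^n$. Then $\|y-x\|\le2\rho(x)^\nu/c_0$. Also $y\in Z$, since otherwise minimality would give $\|\nabla(\rho^\nu)(y)\|\le c_0/2$. Thus

$$\operatorname{dist}(x,Z)\le C\rho(x)^\nu. \tag{8}$$

Next, let $z\in Z$ be near $x^*$, and let $\sigma>0$ be a small singular value of $J(z)$, with unit left and right singular vectors $u$ and $e$. Put $t=\sigma/(2L)$ and $x=z+te$. If $\|y-x\|\le t/4$, then

$$u^Tr(y)\ge\sigma(3t/4)-(L/2)(5t/4)^2>0.$$

Hence $\operatorname{dist}(x,Z)\ge t/4$, whereas $\rho(x)\le3Lt^2$. As $2\nu>1$, this contradicts (8) when $t$ is small. So the nonzero singular values of $J(z)$ are bounded away from zero. By continuity, $J(z)$ and $J(x^*)$ have the same rank for all $z\in Z$ near $x^*$.

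Let the columns of $U$ be an orthonormal basis of the range of $J(x^*)$. The map $U^Tr$ is a submersion at $x^*$. By the implicit function theorem, for each $x$ near $x^*$ there is $y$ with

$$U^Tr(y)=0,\qquad\|y-x\|\le C\rho(x).$$

(If $J(x^*)=0$, take $y=x$.) Let $z$ be a zero nearest to $y$, and put $h=y-z$.

The matrices $J(z)$ and $U^TJ(z)$ have the same rank, hence the same kernel, and the second is uniformly surjective. Therefore

$$\|J(z)h\|\le C\|U^TJ(z)h\|\le C\|h\|^2,$$

where the last inequality uses $U^Tr(y)=U^Tr(z)=0$. It follows that $\rho(y)\le C\|h\|^2$, and (8) gives $\|h\|\le C\|h\|^{2\nu}$. For $x$ close enough to $x^*$, this forces $h=0$. So $y\in Z$, which proves (1). □

For isolated zeros, the gap between the exponents $1/2$ and $1$ is in Ref. 8, Proposition 1. That (1) forces constant rank along $Z$ is due to Behling and Iusem (Ref. 17). The rank may still vary off $Z$, which is where the directions are computed.

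## 3. Convergence Analysis

We first show that stationarity of the limit points requires neither a compact level set nor, with the unit-step criterion, a finite $p$. The proof localizes the backward induction of Ref. 5.

**Proposition 3.1.** Let $x^*$ be a limit point of a sequence generated by either version. Then:

(i) $F_k>f(x^*)$ for all $k$, and $F_k\to f(x^*)$;

(ii) if $x_k\to x^*$ along an index set $K$, then $x_{k+j}\to x^*$ along $K$, for each fixed $j\ge1$;

(iii) $\nabla f(x^*)=0$.

**Proof.** Let $F_\infty=\lim F_k$, so that $F_k>F_\infty$ for all $k$. Let $x_k\to x^*$ along $K$. By (6), the steps are bounded. Hence every infinite subset of $K$ has a further subset along which $x_{k+j}\to y_j$ for $0\le j\le M+1$. In the limit,

$$\max_{1\le j\le M+1}f(y_j)=F_\infty,\qquad\gamma\|y_j-y_{j-1}\|^3\le F_\infty-f(y_j).$$

Start from an index $j\ge1$ attaining the maximum and move backward. This gives $y_j=\dots=y_0=x^*$. So $f(x^*)=F_\infty$ and $y_1=x^*$. This proves (i), and also (ii) for $j=1$; the general case follows by repetition.

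By (ii), there is an infinite set of regular iterations along which $x_k\to x^*$ and $s_k\to0$. Suppose that $\nabla f(x^*)\ne0$, and consider only these iterations. By (2)–(3), $\|d_k\|$ is bounded away from zero. Thus $\alpha_k\to0$, and the iterations are eventually damped. By (3), $\lambda_{\min}(D_k)\ge c$, so $d_k$ is bounded and $P_k\ge c$.

The last rejected stepsize $\bar\alpha_k\le\alpha_k/\sigma_1$ tends to zero. Since $F_k\ge f_k$, it satisfies

$$[f(x_k+\bar\alpha_kd_k)-f_k]/\bar\alpha_k>-C\bar\alpha_k.$$

The left-hand side equals $-P_k+o(1)$, a contradiction. □

This proof uses only that $D_k$ is bounded along convergent subsequences, and uniformly positive definite along damped subsequences with a nonstationary limit. It therefore applies also under conditions (a)–(b) of Ref. 3.

The next lemma reduces convergence of the whole sequence to three one-step inequalities. The summation argument goes back to Łojasiewicz (see Ref. 10). Condition (9) is a form of the bounded-increase condition of Refs. 11–12. In contrast with those papers, progress is required only at regular iterations.

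**Lemma 3.1.** Let $x^*$ be a limit point, $f^*=f(x^*)$, and $E_k=F_k-f^*$. Let $B$ be a closed ball centered at $x^*$, and let $a>1$ and $b\in(0,1)$. Suppose that there are numbers $e_k\ge0$ such that, for all large $k$ with $x_k,x_{k+1}\in B$,

$$F_k-f_k+e_k\le C(F_k-f_{k+1}), \tag{9}$$

$$e_k\ge c\max\{f_k-f^*,0\}^a,\qquad\text{if iteration } k \text{ is regular}, \tag{10}$$

$$E_k^{1-b}\|s_k\|\le C(F_k-f_k+e_k+E_k^a). \tag{11}$$

Then $x_k\to x^*$ and, for large $k$,

$$\sum_{j\ge k}\|s_j\|\le CE_k^b,\qquad E_k\le Ck^{-1/(a-1)}. \tag{12}$$

**Proof.** Let $k$ be large, so that $E_k\le1$, and suppose that $x_k,\dots,x_{k+N}\in B$. Put $\Delta_k=E_k-E_{k+N}$.

By (9) and the monotonicity of $\{F_k\}$, there is a constant $\eta\in(0,1]$ such that, for $k\le j\le i<k+N$,

$$F_j-f_{i+1}=(F_j-F_i)+(F_i-f_{i+1})\ge\eta(F_j-f_i+e_i).$$

Fix $j\in[k,k+\ell-1]$ and apply this for $i=j,\dots,j+M$. Each of $f_{j+1},\dots,f_{j+M+1}$ is then at most $F_j-\eta^{M+1}(F_j-f_j+e_j)$. Hence

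$$\eta^{M+1}(F_j-f_j+e_j)\le F_j-F_{j+M+1}\le\Delta_k.$$

Since also $F_k-F_j\le\Delta_k$, we obtain

$$F_k-f_j+e_j\le C\Delta_k,\qquad k\le j\le k+\ell-1. \tag{13}$$

Choose a regular $j$ in this range. If $f_j-f^*\le E_k/2$, then $F_k-f_j\ge E_k/2\ge E_k^a/2$. Otherwise, (10) gives $e_j\ge cE_k^a$. In both cases,

$$\Delta_k\ge cE_k^a. \tag{14}$$

Now combine (11), (14), and (13) with $j=k$. By the concavity of $t^b$,

$$\|s_k\|\le CE_k^{b-1}\Delta_k\le C_0(E_k^b-E_{k+N}^b), \tag{15}$$

for a fixed constant $C_0$.

By Proposition 3.1(ii), there is $\epsilon>0$ such that, for large $k$, the inequality $\|x_k-x^*\|\le\epsilon$ implies $x_k,\dots,x_{k+N}\in B$. Choose a large $\bar k$ with

$$\|x_{\bar k}-x^*\|+C_0NE_{\bar k}^b\le\epsilon.$$

Summing (15) shows by induction that $\|x_k-x^*\|\le\epsilon$ for all $k\ge\bar k$. So (14)–(15) hold for all these $k$. This gives the first estimate in (12), and hence convergence to $x^*$.

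Finally, by (14) and the convexity of $t^{1-a}$,

$$E_{k+N}^{1-a}-E_k^{1-a}\ge(a-1)E_k^{-a}\Delta_k\ge c,$$

which gives the second estimate. □

We now estimate the directions near a zero. The comparison argument in part (b) is the one used in Ref. 6. No upper bound is claimed for the length of a minimum-norm direction.

**Lemma 3.2.** Let $J$ be Lipschitz continuous near a zero $x^*$ at which $(L_\nu)$ holds. There are closed balls $B\subset B_0$ centered at $x^*$ such that, in either version, the following statements hold whenever $x_k\in B$.

(a) We have $\|d_k\|\ge c\rho_k$, and

$$P_k\ge c\rho_k^2\min\{1,\|d_k\|/\rho_k^\nu\},\qquad P_k\ge c\min\{\rho_k^2,\rho_k^{3-2\nu}\}.$$

(b) We have $\|r_k+J_kd_k\|\le C\rho_k^{\nu+1/2}$. At a damped iteration, also $\|d_k\|\le C\rho_k^\nu$ and $x_k+d_k\in B_0$.

(c) If $\alpha\in(0,1]$ and $x_k+\alpha d_k\in B_0$, then

$$f(x_k+\alpha d_k)\le f_k-\alpha P_k/2+C\alpha^2\|d_k\|^3.$$

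**Proof.** Choose $B_0$ on which $J$ is $L$-Lipschitz, $(L_\nu)$ holds, and

$$\rho\le1,\qquad\|\nabla f\|\le1,\qquad\kappa\rho^\nu\le1/4.$$

We omit the index $k$. Let $v$ be given by $(L_\nu)$ and put $w=r+Jv$, so that $\|w\|\le\rho/4$. By (7), in both versions,

$$c\rho^2\le\mu\le\min\{1,C\rho\}.$$

(a) If $\|Jd\|\ge\rho/4$, then $\|d\|\ge c\rho$ and $P\ge\rho^2/16$, which gives all three claims. Otherwise, (2) yields

$$v^TDd=(r-w)^T(r+Jd)\ge7\rho^2/16.$$

The iteration is therefore damped, and $\mu\|d\|\ge c\rho^{2-\nu}$. Hence $\|d\|\ge c\rho^{1-\nu}\ge c\rho$, and

$$P\ge c_1\mu\|d\|^2\ge c\rho^{2-\nu}\|d\|\ge c\rho^{3-2\nu}.$$

(b) The direction minimizes $\|r+Jd\|^2+d^TDd$. Comparison with $v$ gives

$$\|r+Jd\|^2+d^TDd\le\kappa^2\rho^{2+2\nu}+c_2\mu\kappa^2\rho^{2\nu}\le C\mu\rho^{2\nu}.$$

Both bounds follow. The inclusion holds once $B$ is small enough.

(c) Since $\|Jd\|^2\le P$, we have

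$$(1/2)\|r+\alpha Jd\|^2\le f-\alpha P/2. \tag{16}$$

In particular, $\|r+\alpha Jd\|\le\rho$. The vector $r(x+\alpha d)$ differs from $r+\alpha Jd$ by at most $L\alpha^2\|d\|^2/2$. Therefore

$$f(x+\alpha d)\le f-\alpha P/2+C\alpha^2\|d\|^2(\rho+\alpha^2\|d\|^2).$$

By (a), $\rho\le C\|d\|$. Also $\alpha^2\|d\|^2\le C\|d\|$, because $\alpha\|d\|$ is at most the diameter of $B_0$. □

We can now prove the main result.

**Proposition 3.2.** Let $\{x_k\}$ be generated by either version, and let $x^*$ be a limit point with $r(x^*)=0$. Assume that $J$ is Lipschitz continuous near $x^*$ and that $(L_\nu)$ holds for some $\nu\in(0,1]$. Both assumptions are satisfied if $r$ is analytic near $x^*$. Then

$$\sum_k\|x_{k+1}-x_k\|<\infty,\qquad x_k\to x^*.$$

Moreover:

(i) If $\nu\le1/2$, then

$$\rho_k=O\big(k^{-1/(2-3\nu)}\big),\qquad\|x_k-x^*\|=O\big(k^{-\nu/(2-3\nu)}\big).$$

(ii) If the error bound (1) holds, which is the case when $\nu>1/2$, then for large $k$

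$$F_{k+N}\le CF_k^{4/3},\qquad\|x_k-x^*\|\le\exp\big(-c(4/3)^{k/N}\big).$$

(iii) If (1) holds and $J$ has constant rank near $x^*$, then $\alpha_k=1$ for large $k$ and the convergence is Q-quadratic.

**Proof.** Condition $(L_\nu)$ persists when $\nu$ is decreased. To prove convergence and (i), we may therefore assume $\nu\le1/2$. We apply Lemma 3.1 with the ball $B$ of Lemma 3.2 and

$$e_k=\alpha_kP_k+\alpha_k^2\|d_k\|^3,\qquad a=2-3\nu/2,\qquad b=\nu/2.$$

Here $f^*=0$ and $E_k=F_k$. Put $R_k=(2F_k)^{1/2}\ge\rho_k$, and let $x_k,x_{k+1}\in B$.

*Verification of (9).* Lemma 3.2(c) gives

$$F_k-f_k+\alpha_kP_k/2\le F_k-f_{k+1}+C\alpha_k^2\|d_k\|^3.$$

Together with (6), this yields (9).

*Verification of (10).* We must show that $e_k\ge c\rho_k^{4-3\nu}$ at a regular iteration. If $\alpha_k=1$, this follows from Lemma 3.2(a), since $4-3\nu\ge\max\{2,3-2\nu\}$.

Otherwise, the iteration is damped, all its trial points lie in $B_0$, and some $\bar\alpha\le\alpha_k/\sigma_1$ was rejected. As $\rho_k\le C\|d_k\|$, rejection implies, in both versions,

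$$f(x_k+\bar\alpha d_k)>f_k-C\bar\alpha^2\|d_k\|^3.$$

Comparison with Lemma 3.2(c) gives $\alpha_k\ge cP_k/\|d_k\|^3$. Since $\|d_k\|\le C\rho_k^\nu$, Lemma 3.2(a) gives $P_k\ge c\rho_k^{2-\nu}\|d_k\|$. Hence

$$e_k\ge cP_k^2/\|d_k\|^3\ge c\rho_k^{4-2\nu}/\|d_k\|\ge c\rho_k^{4-3\nu}.$$

*Verification of (11).* We must show that

$$R_k^{2-\nu}\|s_k\|\le C(F_k-f_k+e_k+R_k^{4-3\nu}).$$

There are three cases.

If $\|d_k\|\ge R_k^\nu$, the cubic term controls the step:

$$2R_k^{2-\nu}\|s_k\|\le R_k^\nu\|s_k\|^2+R_k^{4-3\nu}\le\alpha_k^2\|d_k\|^3+R_k^{4-3\nu}.$$

If $\|d_k\|<R_k^\nu$ and $f_k\le F_k/2$, then

$$R_k^{2-\nu}\|s_k\|\le R_k^2\le4(F_k-f_k).$$

If $\|d_k\|<R_k^\nu$ and $f_k>F_k/2$, then $\rho_k\le R_k\le\sqrt2\rho_k$. Lemma 3.2(a) gives $P_k\ge cR_k^{2-\nu}\|d_k\|$, so that

$$R_k^{2-\nu}\|s_k\|\le C\alpha_kP_k.$$

Lemma 3.1 now gives finite length, convergence, and (i).

*Proof of (ii).* By Proposition 2.2, we may use Lemma 3.2 with $\nu=1$. Let $k$ be large. At a damped iteration, $\|d_k\|\le C\rho_k$, and so $\rho(x_k+d_k)\le C\rho_k^{3/2}$. For $\alpha=1$, both $f(x_k+d_k)$ and the term subtracted in (4) are then $O(\rho_k^3)$. Since $F_k\ge\rho_k^2/2$, the unit stepsize is accepted. Thus all late regular iterations have $\alpha_k=1$.

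By (6), $\|s_k\|^2\le CR_k^{4/3}$ at every iteration. Therefore

$$\rho_{k+1}\le\|r_k+\alpha_kJ_kd_k\|+CR_k^{4/3}.$$

By (16) and Lemma 3.2(b), respectively, this gives

$$\rho_{k+1}\le\rho_k+CR_k^{4/3}\quad\text{at every iteration},$$

$$\rho_{k+1}\le CR_k^{4/3}\quad\text{at a regular iteration}.$$

For each $i\in[k+\ell,k+N]$, there is a regular iteration $j\in[i-\ell,i-1]$, and $j\ge k$. Apply the second estimate at $j$, and then the first at most $\ell-1$ times. This yields $\rho_i\le CR_k^{4/3}$, and hence $F_{k+N}\le CF_k^{4/3}$.

With this constant $C$, the numbers $G_k=C^3F_k$ decrease to zero and satisfy $G_{k+N}\le G_k^{4/3}$. Also, (12) with $\nu=1/2$ gives $\|x_k-x^*\|=O(F_k^{1/4})$. The stated rate follows.

*Proof of (iii).* Now $\|J_k^\dagger\|$ is bounded, so $\|d_k\|\le C\rho_k$ at every late iteration. By $(L_1)$, the component of $r_k+J_kd_k$ orthogonal to the range of $J_k$ is $O(\rho_k^2)$. By (2), the remaining component is $-(J_k^\dagger)^TD_kd_k=O(\rho_k^2)$. As in (ii), the unit stepsize is accepted, and now $\rho_{k+1}\le C\rho_k^2$. Finally,

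$$\|x_{k+1}-x^*\|\le C\sum_{j>k}\rho_j\le C\rho_k^2\le C\|x_k-x^*\|^2.\qquad\square$$

Part (iii) includes the case where $J(x^*)$ has full column rank. For a Lipschitz Jacobian and damping as in (3), it thus contains the rate result of Ref. 3, without assuming that the sequence converges.

For Version B, the residual need not vanish.

**Proposition 3.3.** Let $r$ be real analytic on $R^n$, and let $\{x_k\}$ be generated by Version B. Then either $\|x_k\|\to\infty$, or the sequence has finite length and converges to a stationary point $x^*$, with $\|x_k-x^*\|=O(k^{-\tau})$ for some $\tau>0$.

**Proof.** If $\|x_k\|\not\to\infty$, there is a limit point $x^*$, which is stationary by Proposition 3.1. If $r(x^*)=0$, apply Proposition 3.2.

Otherwise, we use the Łojasiewicz gradient inequality for the analytic function $f$ (Ref. 14): for some $\theta\in(1/2,1)$,

$$|f(x)-f^*|^\theta\le C\|\nabla f(x)\|$$

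on a closed ball $B$ centered at $x^*$. Shrink $B$ so that $\rho\ge c$ on it. We apply Lemma 3.1 with

$$e_k=\|s_k\|^2,\qquad a=2\theta,\qquad b=1-\theta.$$

Let $x_k,x_{k+1}\in B$. Since $\omega>0$, rule (4) gives $F_k-f_{k+1}\ge c\|s_k\|^2$. Since $d_k$ is a descent direction and $\nabla f$ is Lipschitz continuous on bounded sets, $f_{k+1}\le f_k+C\|s_k\|^2$. These two inequalities give (9).

At a damped iteration, $\lambda_{\min}(D_k)\ge c$, so $d_k$ is bounded and $P_k\ge c\|d_k\|^2$. A rejected stepsize $\bar\alpha$ satisfies $P_k\le C\bar\alpha\|d_k\|^2$. Hence $\alpha_k\ge c$ at every regular iteration. By (2), $\|g_k\|\le C\|d_k\|$. Thus $\|s_k\|\ge c\|g_k\|$ at regular iterations, and (10) follows from the gradient inequality.

Finally, (11) follows from $2E_k^\theta\|s_k\|\le\|s_k\|^2+E_k^{2\theta}$. Lemma 3.1 gives the conclusion, with $\tau=(1-\theta)/(2\theta-1)$. □

## 4. Examples and Implementation Issues

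All three examples concern Version A with the damping (5), for arbitrary $\gamma\in(0,1)$ and $M>1$.

**Example 4.1.** *The exponents in Proposition 3.2(i) are sharp for every $\nu\le1/2$.*

Let $n=m=1$ and $r(x)=|x|^q$, where $q=1/\nu\ge2$. Condition $(L_\nu)$ holds at the origin with $v=-x/q$. For small $x_0>0$, both kinds of direction satisfy

$$x_k/(2q)\le-d_k\le x_k/q.$$

Hence $x_k/2\le x_{k+1}<x_k$, and $x_k\to0$ by Proposition 3.1. With $k'=\max\{0,k-M\}$, inequality (6) gives

$$\gamma s_k^2x_k/(2q)\le f_{k'}-f_{k+1}\le qx_{k'}^{2q-1}\sum_{j=k'}^k|s_j|.$$

Since $x_{k'}\le2^Mx_k$, the ratios $t_k=|s_k|/x_k^{2q-2}$ satisfy $t_k^2\le C\max_{j\le k}t_j$. They are therefore bounded. It follows that

$$x_{k+1}^{3-2q}-x_k^{3-2q}\le(2q-3)x_{k+1}^{2-2q}|s_k|\le C.$$

Thus $x_k\ge ck^{-\nu/(2-3\nu)}$ and $\rho_k\ge ck^{-1/(2-3\nu)}$.

**Example 4.2.** *With the unit-step criterion and $M+2\le p\le\infty$, the R-order $(4/3)^{1/(M+2)}$ in Proposition 3.2(ii) is attained by a $C^\infty$ residual.* This includes the values $M=10$, $p=20$ of Ref. 3.

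Write $x=(y,z)$ and $u(x)=z-y^2$. We first construct a sequence for the objective $u^2/2$. We then choose $h$ so that the algorithm generates this sequence for $r=(u,h)$.

For $\eta>0$, the direction $d(\eta)=(\eta,\,2y\eta-u)$ satisfies

$$\nabla u^Td(\eta)=-u,\qquad u(x+\alpha d(\eta))=(1-\alpha)u-\alpha^2\eta^2.$$

Put $t_k=-u(x_k)$, and start from $y_0=-1/4$ and a small $t_0>0$. The sequence consists of cycles of $N=M+2$ iterations. Each cycle begins at an index $k$ with $F_k=t_k^2/2$.

- At iteration $k$, use $d(\eta)$ with $\gamma\eta^3=t_k^2$. Since $\gamma\|d\|^3>F_k$, the unit stepsize is rejected. Hence $\bar t:=t_{k+1}$ lies in $[(1-\sigma_2)t_k,\,t_k]$.

- Iteration $k+1$ is damped, with $d=\bar t\,\nabla u/(\|\nabla u\|^2+\lambda)$, where $\lambda=O(\bar t)$ is the multiplier in (5). The unit stepsize is accepted, and $0<t_{k+2}\le C\bar t^{\,2}$.

- At iterations $k+2,\dots,k+M+1$, use $d(\eta)$ with $32\gamma\eta^3=\bar t^{\,2}$. The reference value in (4) is at least $\bar t^{\,2}/2$. For small $\bar t$, we have $\|d\|\le2\eta$ and $\eta^4/2\le\bar t^{\,2}/4$. So each unit stepsize is accepted and produces the value $t=\eta^2$.

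Since $t_{k+2}\le\eta^2$, the cycle ends with $F_{k+N}=t_{k+N}^2/2$ and

$$ct_k^{4/3}\le t_{k+N}\le Ct_k^{4/3}. \tag{17}$$

The directions in a cycle have length $O(t_k^{2/3})$. For small $t_0$, the coordinate $y_k$ therefore stays in $[-1/4,-1/8]$, where it increases strictly at every iteration. The iterates are distinct and converge to a point $x^*$ of the parabola $u=0$. This is the only accumulation point of the set $T$ of all iterates and trial points.

Choose disjoint discs centered at the iterates, each missing the parabola and the other points of $T$. Let $\chi_k$ be a smooth function supported in the $k$th disc and equal to one near $x_k$. Let $n_k$ be a unit vector orthogonal to $d_k$. Summing over the undamped iterations, define

$$h(x)=\sum_k\epsilon_k\chi_k(x)\,n_k^T(x-x_k),$$

where $\epsilon_k>0$ is so small that the $k$th term has $C^k$ norm at most $2^{-k}$.

Then $h\in C^\infty$, and $h$ vanishes on $T$ and on the parabola. At damped iterates, $\nabla h=0$. At the other iterates, $J_k$ has the independent rows $\nabla u^T$ and $\epsilon_kn_k^T$, and $J_kd_k=-r_k$. So the constructed sequence is a run of the algorithm for $r=(u,h)$.

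The error bound holds, because $\operatorname{dist}(x,Z)\le|u(x)|\le\rho(x)$. On the other hand, (17) gives

$$\|x_{jN}-x^*\|\ge ct_{jN}\ge\exp\big(-C(4/3)^j\big).$$

**Example 4.3.** *For Version A with $p=2$, the iterates can fail to converge on a coercive polynomial problem with nonzero residual.*

Identify $R^2$ with the complex plane. Put $z=|x|^2-1$ and $\psi(z)=z^2(2+\mathrm iz)$, and define $r:R^2\to R^4$ by

$$r(x)=\big(z,\ 1+z^2/2,\ \psi(z)x\big).$$

Then $f=\phi(z)$ for a polynomial $\phi(z)=1/2+z^2+O(z^4)$, and $f\ge1/2+z^2$. The level sets are compact, and the minimizers form the unit circle. As $p=2$, minimum-norm and damped iterations alternate.

For small $z\ne0$, write $d=x(\xi+\mathrm i\eta)$ and $\zeta=2(1+z)\xi$. The quotient $\chi=\psi'/\psi$ satisfies $\operatorname{Re}\chi=O(1/|z|)$ and $\operatorname{Im}\chi=2/(4+z^2)$. We have $\nabla f^Td=\phi'(z)\zeta$ and

$$\|Jd\|^2=(1+z^2)\zeta^2+(1+z)|\psi|^2\big[(\xi+\zeta\operatorname{Re}\chi)^2+(\eta+\zeta\operatorname{Im}\chi)^2\big].$$

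The direction minimizes $\nabla f^Td+(\|Jd\|^2+\lambda\|d\|^2)/2$. Here $\lambda=0$ at a minimum-norm iteration, and $\lambda=\|\nabla f\|=4|z|+O(z^2)$ at a damped one. Minimizing first in $\eta$ and then in $\zeta$ gives

$$\eta=-\frac{|\psi|^2}{|\psi|^2+\lambda}\,\zeta\operatorname{Im}\chi,\qquad\zeta=-\frac{\phi'(z)}{1+\lambda/4+O(z^2)}.$$

A unit step leads to $z_+=z+\zeta+\|d\|^2$. The resulting expansions are as follows.

| | Minimum-norm, $z>0$ | Damped, $z<0$ |
|---|---|---|
| $\zeta$ | $-2z+O(z^3)$ | $-2z-2z^2+O(z^3)$ |
| $\eta$ | $z+O(z^3)$ | $O(z^4)$ |
| $\Vert d\Vert^2$ | $2z^2+O(z^3)$ | $z^2+O(z^3)$ |
| $z_+$ | $-z+2z^2+O(z^3)$ | $-z-z^2+O(z^3)$ |
| decrease of $f$ | $4z^3+O(z^4)$ | $-2z^3+O(z^4)$ |

In both columns, the decrease of $f$ exceeds $\|d\|^3$ when $|z|$ is small. Starting from a small $z_0>0$, all unit stepsizes are therefore accepted, the sign of $z_k$ alternates, and

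$$z_{2j+2}=z_{2j}-3z_{2j}^2+O(z_{2j}^3).$$

Hence $z_{2j}\sim1/(3j)$. Over the same two iterations, the argument of $x$ increases by $z_{2j}+O(z_{2j}^2)$. These increments tend to zero and have infinite sum. So every point of the unit circle is a limit point, although $f_k$ decreases monotonically.

We close with some consequences for implementation. With the unit-step criterion, the periodic damping can be omitted, since Propositions 3.1–3.3 allow $p=\infty$. Version B requires the same kind of computation per iteration as Version A and has the same guarantees at zeros. On analytic problems, it also excludes the behavior of Example 4.3.

Exact minimum-norm steps do have a price. By Example 4.2, their worst-case order under (1) alone is below the quadratic order of a fully damped method. Finally, all the results assume that (2) is solved exactly. Their extension to the truncated iteration of Ref. 4 is not addressed here.

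## References

1. Ben-Israel, A., *A Newton-Raphson Method for the Solution of Systems of Equations*, Journal of Mathematical Analysis and Applications, Vol. 15, pp. 243–252, 1966.
2. Boggs, P. T., *The Convergence of the Ben-Israel Iteration for Nonlinear Least Squares Problems*, Mathematics of Computation, Vol. 30, pp. 512–522, 1976.
3. Lampariello, F., and Sciandrone, M., *Use of the Minimum-Norm Search Direction in a Nonmonotone Version of the Gauss-Newton Method*, Journal of Optimization Theory and Applications, Vol. 119, pp. 65–82, 2003.
4. Fasano, G., Lampariello, F., and Sciandrone, M., *A Truncated Nonmonotone Gauss-Newton Method for Large-Scale Nonlinear Least-Squares Problems*, Computational Optimization and Applications, Vol. 34, pp. 343–358, 2006.
5. Grippo, L., Lampariello, F., and Lucidi, S., *A Nonmonotone Line Search Technique for Newton's Method*, SIAM Journal on Numerical Analysis, Vol. 23, pp. 707–716, 1986.
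6. Yamashita, N., and Fukushima, M., *On the Rate of Convergence of the Levenberg-Marquardt Method*, Computing, Supplement 15, pp. 239–249, 2001.
7. Fan, J. Y., and Yuan, Y. X., *On the Quadratic Convergence of the Levenberg-Marquardt Method without Nonsingularity Assumption*, Computing, Vol. 74, pp. 23–39, 2005.
8. Ahookhosh, M., Aragón Artacho, F. J., Fleming, R. M. T., and Vuong, P. T., *Local Convergence of the Levenberg-Marquardt Method under Hölder Metric Subregularity*, Advances in Computational Mathematics, Vol. 45, pp. 2771–2806, 2019.
9. Zeng, Z., *A Newton's Iteration Converges Quadratically to Nonisolated Solutions Too*, arXiv:2101.09180, 2021.
10. Absil, P. A., Mahony, R., and Andrews, B., *Convergence of the Iterates of Descent Methods for Analytic Cost Functions*, SIAM Journal on Optimization, Vol. 16, pp. 531–547, 2005.
11. Qian, Y., Tao, T., Pan, S., and Qi, H., *GLL-Type Nonmonotone Descent Methods Revisited under Kurdyka-Łojasiewicz Property*, arXiv:2504.11385, 2025.
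12. Liu, P., Mordukhovich, B., and Shen, H., *Convergence Analysis for a Class of Nonmonotone Descent Methods in Nonconvex Optimization*, arXiv:2612.26320, 2026.
13. De Leone, R., Gaudioso, M., and Grippo, L., *Stopping Criteria for Line-Search Methods without Derivatives*, Mathematical Programming, Vol. 30, pp. 285–300, 1984.
14. Łojasiewicz, S., *Ensembles Semi-Analytiques*, Institut des Hautes Études Scientifiques, Bures-sur-Yvette, France, 1965.
15. Bierstone, E., and Milman, P. D., *Semianalytic and Subanalytic Sets*, Publications Mathématiques de l'IHÉS, Vol. 67, pp. 5–42, 1988.
16. Bochnak, J., and Łojasiewicz, S., *A Converse of the Kuiper-Kuo Theorem*, Lecture Notes in Mathematics, Springer, Vol. 192, pp. 254–261, 1971.
17. Behling, R., and Iusem, A., *The Effect of Calmness on the Solution Set of Systems of Nonlinear Equations*, Mathematical Programming, Vol. 137, pp. 155–165, 2013.
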